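# A SHORT PROOF OF THE RENORMALIZATION BOUNDS FOR INTEGRATED RISK IN THE WHITE NOISE MODEL

Claude

*Autonomous unpublished manuscript*

Low's renormalization bounds for minimax integrated squared error are proved, with the same constants and in full generality, from Brownian scaling and the formula for adding one point to a weighted sum of squares.

*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Minimax risk, posterior mean, renormalization, white noise model.

**1. Introduction.** A standard setting for nonparametric function estimation is the white noise model

$$dX_t=f(t)\,dt+\sigma\,dW_t,\qquad 0\le t\le 1,\quad f\in\mathbf F\subseteq L_2[0,1],\tag{1}$$

with $X_0=0$ and $W$ a standard Brownian motion. Writing $\|\cdot\|$ for the $L_2$ norm, the minimax risk is

$$R(\mathbf F,\sigma)=\inf_\delta\sup_{f\in\mathbf F}E_f\|\delta-f\|^2.\tag{2}$$

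Here $\delta$ runs over measurable $L_2$-valued functions of $X$. Randomization gains nothing, since the loss is convex.

The main theorem of Low (1993) bounds $R(\mathbf F,\sigma)$ from below when shrunken members of a class $\mathbf F_1$ can be placed side by side within $\mathbf F$. A companion theorem gives an upper bound. This paper gives a short proof of both. They appear below as Theorems 1 and 2, with Low's numbering.

Low's lower bound puts independent priors on disjoint intervals and then uses three further ingredients. The first is the equality of minimax risk and maximal Bayes risk, invoked without proof for a function class that need not be compact or even bounded. The second is an equivalence of experiments from Low (1992). The third is a reduction to a bounded normal mean by projection and sufficiency. The first ingredient is the deep one: general minimax theorems, such as those of Wald (1950) and Le Cam (1955), combine convex separation with compactness arguments. The usual treatments of product parameter spaces also depend on it. See Donoho, Liu and MacGibbon (1990) and Polyanskiy and Wu [(2025), Chapter 28].

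We keep Low's independent priors and rescaling, and the one-dimensional subfamilies that he took from Donoho and Liu (1991). The minimax theorem is replaced by one least squares computation, which shows that on a bounded set the posterior mean of a nearly least favorable finite prior is nearly minimax. This needs no separation, no compactness and no existence of a least favorable prior. After that, only posterior means have to be considered, so the equivalence of experiments and the projection and sufficiency steps are not needed either. Unbounded classes $\mathbf F_1$ turn out to force $R(\mathbf F,\sigma)=\infty$. Beyond basic probability, the only result we quote is the Gaussian likelihood formula (7).

Perturbing a prior toward a point mass is an old idea. It goes back to Wald and underlies the algorithms of Nelson (1966) and Kempthorne (1987). Bounding directional derivatives near an optimum by means of curvature is familiar from the method of Frank and Wolfe (1956). Gupta et al. (2020) give a constructive proof of the minimax equality for compact subsets of $\mathbb R^d$ by online learning, and Montiel Olea and Zubova (2026) treat the bounded normal mean by mirror ascent. The contribution here is to observe that in model (1) the curvature is bounded in terms of the diameter of the parameter set and the noise level alone. A single perturbation then suffices.

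**2. Rescaling F and the observations.** Functions on $[0,1]$ are extended by zero to the real line, and all parameter spaces are nonempty. We write $\lfloor T\rfloor$ and $\lceil T\rceil$ for $T$ rounded down and up. The following assumptions retain only what we use of Low's.

ASSUMPTION 1 (Lower bounds). There are a class $\mathbf F_1\subseteq L_2[0,1]$ and a function $\phi\colon[1,\infty)\to(0,\infty)$ with these properties.

(a) $\theta h\in\mathbf F_1$ whenever $h\in\mathbf F_1$ and $|\theta|\le1$.

(b) For every $T\ge1$ there is a $g\in L_2[0,1]$ such that $\mathbf F$ contains all the functions

$$f(t)=g(t)+\frac1{\phi(T)}\sum_{i=0}^{\lfloor T\rfloor-1}h_i(Tt-i),\qquad h_i\in\mathbf F_1.\tag{3}$$

REMARK. Low works with the classes $\mathbf F_T=\{h(T\,\cdot)/\phi(T):h\in\mathbf F_1\}$, supported in $(0,1/T)$. He requires that they be closed under multiplication by $\theta\in[-1,1]$, and that $g+\sum_i\theta_if_i(\cdot-i/T)\in\mathbf F$ for $f_i\in\mathbf F_T$ and $|\theta_i|\le1$. The first requirement at $T=1$ gives (a). The second, with every $\theta_i=1$, gives (b).

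For $T\ge 1$ put

$$S_T=\{i/T:0\le i\le\lfloor T\rfloor-1\}\cup\{1-1/T\}.$$

This set has exactly $\lceil T\rceil$ points, because $1-1/T$ belongs to the first part precisely when $T$ is an integer. The windows $[a,a+1/T]$, $a\in S_T$, cover $[0,1]$.

ASSUMPTION 2 (Upper bounds). There are a class $\mathbf F^1\subseteq L_2[0,1]$ and a function $\psi\colon[1,\infty)\to(0,\infty)$ such that, for all $f\in\mathbf F$, $T\ge1$ and $a\in S_T$, the function $s\mapsto\psi(T)f(a+s/T)$, $0\le s\le1$, lies in $\mathbf F^1$.

REMARK. Low requires $\mathbf F\subseteq\mathbf F^1$ and imposes this condition on every $f\in\mathbf F^1$. Thus each of his two assumptions implies ours.

EXAMPLE. Fix $M>0$. Let $\mathbf F^1$ consist of the functions on $[0,1]$ with Lipschitz constant at most $M$. Let $\mathbf F$ be the subclass with $f(0)=f(1)$, and $\mathbf F_1$ the subclass with $f(0)=f(1)=0$. Both assumptions hold with $\phi(T)=\psi(T)=T$ and $g=0$.

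One change of variables serves for both bounds. Given $T\ge1$, $\lambda>0$ and $0\le a\le1-1/T$, magnify a function $u$ and a path $X$ by setting

$$u_a(s)=\lambda u(a+s/T),\qquad Y^a_s=\lambda T\,(X_{a+s/T}-X_a),\qquad 0\le s\le1.\tag{4}$$

Then

$$\int_a^{a+1/T}u^2(t)\,dt=\frac{\|u_a\|^2}{T\lambda^2}.\tag{5}$$

If $X$ has drift $u$ and noise level $\sigma/(\sqrt T\lambda)$, substitution in (4) gives

$$dY^a_s=u_a(s)\,ds+\sigma\,dW^a_s,\qquad W^a_s=\sqrt T\,(W_{a+s/T}-W_a).\tag{6}$$

Each $W^a$ is a standard Brownian motion, and those from nonoverlapping windows are independent.

**3. Lower and upper bounds.** By the Cameron–Martin formula, the law of (1) with drift $h\in L_2[0,1]$ has density

$$L_h=\exp\left(\frac1{\sigma^2}\int_0^1h\,dX-\frac{\|h\|^2}{2\sigma^2}\right)\tag{7}$$

with respect to the law with drift $0$. Let $\pi$ be a nonzero positive measure on $L_2[0,1]$ with finite support. For any estimator $\delta$,

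$$\sum_h\pi(h)E_h\|\delta-h\|^2=E_0\sum_h\pi(h)L_h\|\delta-h\|^2.$$

The sum on the right is smallest at the weighted mean

$$\delta_\pi=\frac1p\sum_h\pi(h)L_h\,h,\qquad\text{where } p=\sum_h\pi(h)L_h.$$

The smallest weighted risk is therefore

$$B(\pi,\sigma)=E_0\min_{v\in L_2}\sum_h\pi(h)L_h\|v-h\|^2.\tag{8}$$

If $\pi$ has total mass one we call it a *finite prior*. In that case $\delta_\pi$ is the posterior mean and $B(\pi,\sigma)$ is the Bayes risk. Let $b(A,\sigma)$ be the supremum of $B(\pi,\sigma)$ over the finite priors on a set $A$. Finally, for $Z\sim N(\mu,1)$, let

$$\rho(d,1)=\inf_{\hat\mu}\sup_{|\mu|\le d}E(\hat\mu(Z)-\mu)^2.$$

This is nondecreasing in $d$. Also $\rho(1,1)>0$, since the uniform prior on $\{-1,1\}$ has strictly positive posterior variance.

*Lower bounds.*

LEMMA 1. *If $A\subseteq L_2[0,1]$ is bounded, then at noise level $\sigma$*

$$\inf_\pi\,\sup_{f\in A}E_f\|\delta_\pi-f\|^2\le b(A,\sigma),\tag{9}$$

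*where $\pi$ runs over the finite priors on $A$.*

PROOF. Let $D$ be the diameter of $A$ and write $b=b(A,\sigma)$. A posterior mean is a convex combination of points of $A$, so $\|\delta_\pi-f\|\le D$ for $f\in A$. In particular $b\le D^2$. Given $\varepsilon>0$, choose a finite prior $\pi$ on $A$ with $B(\pi,\sigma)\ge b-\varepsilon^2$.

Fix any $f\in A$, and let $\pi'$ be $\pi$ with an extra mass $\varepsilon$ at $f$. Since $\pi'/(1+\varepsilon)$ is a finite prior on $A$, we have $B(\pi',\sigma)\le(1+\varepsilon)b$.

The sum in (8) equals its minimum plus $p\|v-\delta_\pi\|^2$. Adding the point $f$ with weight $w=\varepsilon L_f$ therefore raises the minimum by

$$\min_v\left\{p\|v-\delta_\pi\|^2+w\|v-f\|^2\right\}=\frac{pw}{p+w}\|\delta_\pi-f\|^2\ge w\|\delta_\pi-f\|^2-\frac{D^2w^2}{p}.$$

The inequality uses $pw/(p+w)=w-w^2/(p+w)$. Taking expectations under drift $0$,

$$\varepsilon b+\varepsilon^2\ge B(\pi',\sigma)-B(\pi,\sigma)\ge\varepsilon E_f\|\delta_\pi-f\|^2-\varepsilon^2D^2E_0(L_f^2/p).\tag{10}$$

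By (7), $L_f^2/L_h=e^{\|f-h\|^2/\sigma^2}L_{2f-h}$. Since $E_0L_{2f-h}=1$, convexity of $x\mapsto1/x$ gives

$$E_0(L_f^2/p)\le\sum_h\pi(h)E_0(L_f^2/L_h)\le e^{D^2/\sigma^2}.$$

Dividing (10) by $\varepsilon$, we obtain

$$E_f\|\delta_\pi-f\|^2\le b+\varepsilon\left(1+D^2e^{D^2/\sigma^2}\right).$$

The prior $\pi$ does not depend on $f$, and $\varepsilon$ is arbitrary. □

LEMMA 2. *Under Assumption* 1(b), *for all $T\ge1$ and $\sigma>0$,*

$$R\left(\mathbf F,\frac\sigma{\sqrt T\phi(T)}\right)\ge\frac{\lfloor T\rfloor}{T\phi^2(T)}\,b(\mathbf F_1,\sigma).\tag{11}$$

PROOF. Put $m=\lfloor T\rfloor$. Draw $h_0,\dots,h_{m-1}$ from a finite prior $\pi$ on $\mathbf F_1$, independently of each other and of $W$. Define $f\in\mathbf F$ by (3), and observe $X$ at noise level $\sigma/(\sqrt T\phi(T))$.

Apply (4) to $\tilde X_t=X_t-\int_0^tg$, with $\lambda=\phi(T)$ and $a=i/T$. By (6), the path $Y^{i/T}$ has drift $h_i$ and noise level $\sigma$. The increments of $\tilde X$ on $[m/T,1]$ are pure noise, so this increment process and the $m$ pairs $(h_i,Y^{i/T})$ are mutually independent. These increments and the paths $Y^{i/T}$ together generate the same $\sigma$-field as $X$. Hence $E(h_i\mid X)=\delta_\pi(Y^{i/T})$.

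The maximum risk of any estimator over $\mathbf F$ is at least its average risk, and so at least $E\|f-E(f\mid X)\|^2$. By (5),

$$E\|f-E(f\mid X)\|^2=\frac1{T\phi^2(T)}\sum_{i=0}^{m-1}E\|h_i-\delta_\pi(Y^{i/T})\|^2=\frac{m\,B(\pi,\sigma)}{T\phi^2(T)}.$$

Take the supremum over $\pi$. □

THEOREM 1. *Under Assumption* 1, *for all $T\ge1$ and $\sigma>0$,*

$$R\left(\mathbf F,\frac\sigma{\sqrt T\phi(T)}\right)\ge\frac{\lfloor T\rfloor}{T\phi^2(T)}\,R(\mathbf F_1,\sigma),\tag{12}$$

*and*

$$R(\mathbf F,\sigma)\ge\sup_{T\ge1}\,\sup_{f\in\mathbf F_1}\lfloor T\rfloor\,\sigma^2\rho\left(\frac{\|f\|}{\sigma\sqrt T\phi(T)},1\right).\tag{13}$$

PROOF. We begin with (13). Fix $T$ and $f\in\mathbf F_1$. Since $\rho(0,1)=0$, we may assume $\|f\|>0$. Put

$$\tau=\sigma\sqrt T\phi(T),\qquad d=\|f\|/\tau,\qquad u=f/d,$$

so that $\|u\|=\tau$. By Assumption 1(a), the segment $A=\{\mu u:|\mu|\le d\}$ lies in $\mathbf F_1$.

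At noise level $\tau$ and drift $\mu u$, the statistic $Z=\tau^{-2}\int u\,dX$ is $N(\mu,1)$, and (7) reads $L_{\mu u}=e^{\mu Z-\mu^2/2}$. The posterior mean for any finite prior on $A$ thus has the form $\hat\mu(Z)u$. Its maximum risk over $A$ is therefore at least $\tau^2\rho(d,1)$. By Lemma 1,

$$b(\mathbf F_1,\tau)\ge b(A,\tau)\ge\tau^2\rho(d,1).$$

Lemma 2, with $\tau$ in place of $\sigma$, now gives $R(\mathbf F,\sigma)\ge\lfloor T\rfloor\sigma^2\rho(d,1)$. This proves (13).

If $\mathbf F_1$ is bounded, Lemma 1 gives $R(\mathbf F_1,\sigma)\le b(\mathbf F_1,\sigma)$, and (12) follows from Lemma 2.

If $\mathbf F_1$ is unbounded, then for every $\sigma$ and $T$ it contains an $f$ with $\|f\|\ge\sigma\sqrt T\phi(T)$. So (13) gives $R(\mathbf F,\sigma)\ge\lfloor T\rfloor\sigma^2\rho(1,1)$ for every $T$. The minimax risk over $\mathbf F$ is then infinite at every noise level, and (12) again holds. □

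*Upper bounds.* Here we follow Low in estimating separately on each window. Formula (4) lets us write the estimator down directly.

THEOREM 2. *Under Assumption* 2, *for all $T\ge1$ and $\sigma>0$,*

$$R\left(\mathbf F,\frac\sigma{\sqrt T\psi(T)}\right)\le\frac{\lceil T\rceil}{T\psi^2(T)}\,R(\mathbf F^1,\sigma).\tag{14}$$

PROOF. Let $\delta$ be any estimator, and let $r$ be its maximum risk over $\mathbf F^1$ at noise level $\sigma$. Observe $X$ with drift $f\in\mathbf F$ and noise level $\sigma/(\sqrt T\psi(T))$, and apply (4) with $\lambda=\psi(T)$. For each $a\in S_T$, the path $Y^a$ has drift $f_a\in\mathbf F^1$ and noise level $\sigma$.

Assign each $t\in[0,1]$ to the leftmost window $[a,a+1/T]$, $a\in S_T$, that contains it, and set

$$\hat f(t)=\frac{\delta(Y^a)\bigl(T(t-a)\bigr)}{\psi(T)}.$$

Enlarging each assigned set to its whole window and using (5), we find

$$E_f\|\hat f-f\|^2\le\frac1{T\psi^2(T)}\sum_{a\in S_T}E_f\|\delta(Y^a)-f_a\|^2\le\frac{\lceil T\rceil\,r}{T\psi^2(T)}.$$

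Take the supremum over $f$ and then the infimum over $\delta$. □

EXAMPLE (Continued). The tent function $M\min(t,1-t)$ belongs to $\mathbf F_1$ and has squared norm $M^2/12$. For fixed $d>0$ and small $\sigma$, use it in (13) with $T=(M^2/(12d^2\sigma^2))^{1/3}$. This yields

$$\liminf_{\sigma\downarrow0}\sigma^{-4/3}R(\mathbf F,\sigma)\ge\left(\frac{M^2}{12}\right)^{1/3}\sup_{d>0}d^{-2/3}\rho(d,1),$$

which is the constant that Low evaluates as $0.196M^{2/3}$. In the other direction, (14) with noise level $1$ on the right and $T=\sigma^{-2/3}$ yields

$$\limsup_{\sigma\downarrow0}\sigma^{-4/3}R(\mathbf F,\sigma)\le R(\mathbf F^1,1)\le1+M^2.$$

The last inequality comes from estimating $f$ by the constant function $X_1$. The minimax risk is therefore of exact order $\sigma^{4/3}$.
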